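# A Short Proof of the Nested Common Knowledge Gain Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider finitely many agents that share a clock, follow a deterministic protocol, and communicate over channels whose delays vary freely up to known bounds. Ben-Zvi and Moses showed that a sequence of nonempty groups of such agents can gain nested common knowledge of an external input only if the run contains a causal structure called a *centibroom*. Their proof reduces this statement to their earlier knowledge gain theorem. We give a direct proof from the definitions. We take a smallest causally closed set of agent-time nodes at which cancelling inputs and postponing deliveries destroys the knowledge in question, and find the nodes of the centibroom among the minimal elements of such sets. The argument needs one short lemma and two elementary properties of common knowledge. The earlier knowledge gain theorems, for centipedes and for brooms, follow as special cases.

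## Categories and Subject Descriptors

[**Artificial intelligence**]: Reasoning about belief and knowledge; [**Distributed computing methodologies**]

## 1. INTRODUCTION

What agents can coordinate is limited by what they know, and what they know is limited by how they have communicated. Chandy and Misra [6] showed that in an asynchronous system, nested knowledge of a new event requires a message chain that visits the agents in order. Simultaneous action calls for the stronger state of common knowledge, as shown by Halpern and Moses [10].

When there are clocks and bounds on delays, an agent can be sure that a message has arrived without hearing from its recipient. Ben-Zvi and Moses [2, 5] identified the structures that take the place of message chains in this setting. Nested knowledge of an external input requires a *centipede*, and common knowledge requires a *broom*. In [4] they considered a sequence of groups $\mathsf I^1,\dots,\mathsf I^k$ that respond to an input $e_s$ in order, with the members of each group acting simultaneously. Such a response requires

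$$C_{\mathsf I^k}C_{\mathsf I^{k-1}}\cdots C_{\mathsf I^1}\mathsf{occ}(e_s).$$

Their main result, the Nested Common Knowledge Gain Theorem [4, Theorem 5], says that this formula in turn requires a *centibroom*. This is a causal chain that starts at the input and passes, for each group in turn, through a node from which every member of the group is guaranteed to be reachable on time. The result is also the subject of Chapter 5 of Ben-Zvi's thesis [1].

The proof in [4] expands each common knowledge operator into a long string of individual knowledge operators. It then applies the Knowledge Gain Theorem of [2] to obtain a long centipede, and extracts a centibroom by the pigeonhole principle. Most of the work lies in the theorem being applied. Its proof shows that a local state is determined by the nondeterministic events in its causal past, and constructs a run with no such events outside that past. It then locates *bridge nodes*, at which messages arrive early, and uses them to carry a centipede from the new run back to the original one, by induction on the depth of knowledge. The same argument is used in [3]. Gonczarowski [8, Chapter 6] gives a more concise treatment for more general coordination problems, without using knowledge. It too works with runs in which only a chosen set of nondeterministic events is retained.

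We prove the theorem of [4], in the same model, by a minimality argument. A small example shows the idea.

EXAMPLE 1. *A sensor has a channel to a relay, with bound 10. The relay has a channel to each of two valves, with bound 2. When the sensor detects a leak it alerts the relay, which forwards the alert to both valves with its own timestamp. The valves remember what they receive. Suppose that a leak is detected at time 0 and that every message takes one time unit. At time 3 the leak is common knowledge to the valves.*

*Now slow this run down, starting from its end. If the relay's messages are postponed to their deadlines, the valves still have common knowledge at time 3. If the alert that reached the relay at time 1 is postponed as well, they do not. Thus common knowledge is lost at the node $\langle\mathit{relay},1\rangle$, and this is a node from which the bounds guarantee reaching both valves by time 3.*

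The same thing happens in general. Once the causal future of a node has been slowed down, a change at that node can spread no faster than the upper bounds. But common knowledge cannot be lost unless every member of the group notices a change. So the node at which it is lost has a bound guarantee to the whole group. Repeating this inside nested sets, once per group, produces the centibroom.

This proof examines causal chains in the given run only, so no structure has to be carried from one run to another. It also needs no bridge lemmas, no expansion into long formulas, and no counting.

The theorem and the causal notions in it are due to Ben-Zvi and Moses. So is the device of cancelling inputs and postponing messages to their deadlines [1, 2], which is developed further in [8]. Their bridge nodes are also chosen to be causally minimal. Nataf and Moses [12] use a related delaying construction in asynchronous systems. Altering a run from its end, in steps that some agent fails to notice, is the idea of the classical coordinated attack argument [9, 10]. Our contribution is the one-node comparison in Lemma 1, together with the choice of smallest closed sets that derives the whole theorem from it.

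Section 2 sets out the model and the definitions. Section 3 defines the slowed runs and proves the lemma. Section 4 proves the theorem and derives its consequences, and Section 5 concludes.

## 2. BACKGROUND

### 2.1 Synchronous networks

We work in the context $\gamma^{\mathsf{max}}$ of [4], whose detailed specification appears in [1, Section 1.5]. There is a finite set $\mathbb P$ of agents and a set of directed channels. Each channel $(i,j)$ has an integer bound $b_{ij}\ge1$. Time ranges over the natural numbers and is known to all agents. A *node* is a pair $\langle i,s\rangle$ of an agent and a time.

- The agents follow a deterministic protocol $P$. The local state at $\langle i,s\rangle$ is determined by $i$'s preceding state (its initial data, if $s=0$) and by the messages and external inputs that arrive at $\langle i,s\rangle$. This state determines $i$'s actions at time $s$, including the messages it sends.

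- The environment chooses external inputs and delivery times. A message sent over $(i,j)$ at time $s$ arrives at one of the times $s+1,\dots,s+b_{ij}$. These choices are otherwise unconstrained. In particular, inputs do not depend on the history or on one another.

- The events of a run are distinct. Hence, if the inputs of one run are obtained by deleting some of the inputs of another, a deleted input event does not occur in the former run.

The set of all runs of $P$ is denoted by $\mathcal R=\mathcal R(P,\gamma^{\mathsf{max}})$, and $r_i(s)$ is the local state at $\langle i,s\rangle$ in the run $r$. We assume neither perfect recall nor a full-information protocol.

### 2.2 Syncausality and bound guarantees

The following two relations come from [2]. The first extends Lamport's happened-before relation [11] by counting silence as communication.

DEFINITION 1 (SYNCAUSALITY). *For a run $r$, let $\leadsto_r$ be the least transitive relation on nodes such that*

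- *$\langle i,s\rangle\leadsto_r\langle i,s'\rangle$ whenever $s\le s'$;*
- *$\theta\leadsto_r\psi$ whenever a message sent at $\theta$ is received at $\psi$ in $r$; and*
- *$\langle i,s\rangle\leadsto_r\langle j,s+b_{ij}\rangle$ whenever $(i,j)$ is a channel over which nothing is sent at time $s$ in $r$.*

DEFINITION 2 (BOUND GUARANTEE). *Let $\delta(i,j)$ be the distance from $i$ to $j$ when channels are weighted by their bounds, with $\delta(i,j)=\infty$ if there is no path. Write $\langle i,s\rangle\dashrightarrow\langle j,s'\rangle$ if $s+\delta(i,j)\le s'$.*

The relation $\leadsto_r$ is a partial order, since time strictly increases between distinct related nodes. The relation $\dashrightarrow$ is reflexive and transitive, and it holds from each node to the later nodes of the same agent.

FACT 1. *If $\theta\dashrightarrow\psi$, then $\theta\leadsto_r\psi$ in every run $r$.*

PROOF. For every channel $(i,j)$ we have $\langle i,s\rangle\leadsto_r\langle j,s+b_{ij}\rangle$. This is the third clause of Definition 1 if nothing is sent, and follows from the first two otherwise. Concatenate such steps along a shortest path, and finish with the first clause. □

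### 2.3 Knowledge

We use the standard definitions [7].

- $(\mathcal R,r,s)\vDash\mathsf{occ}(e)$ if $e$ occurs in $r$ at or before time $s$.
- $(\mathcal R,r,s)\vDash K_i\varphi$ if $(\mathcal R,r',s)\vDash\varphi$ for all $r'\in\mathcal R$ with $r'_i(s)=r_i(s)$.
- $(\mathcal R,r,s)\vDash C_G\varphi$ if $(\mathcal R,r,s)\vDash K_{i_m}\cdots K_{i_1}\varphi$ for all $m\ge1$ and all $i_1,\dots,i_m\in G$.

Groups are nonempty throughout.¹

FACT 2. *(a) $C_G\varphi$ implies $\varphi$. (b) If $r_i(s)=r'_i(s)$ for some $i\in G$, then $C_G\varphi$ has the same truth value at time $s$ in $r$ and in $r'$.*

PROOF. For (a), $C_G\varphi$ implies $K_i\varphi$ for any $i\in G$, and $K_i\varphi$ implies $\varphi$. For (b), suppose that $C_G\varphi$ holds in $r$. For all $i_1,\dots,i_m\in G$, the formula $K_iK_{i_m}\cdots K_{i_1}\varphi$ holds in $r$, so $K_{i_m}\cdots K_{i_1}\varphi$ holds in $r'$. Thus $C_G\varphi$ holds in $r'$. The converse is symmetric. □

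> ¹ This convention is implicit in [4], and the theorem needs it. For $j\ne i_0$, the formula $C_\emptyset C_{\{j\}}\mathsf{occ}(e_s)$ would hold vacuously at the moment $e_s$ arrives at $i_0$, when no causal chain from it can yet have reached $j$.

### 2.4 Centibrooms

DEFINITION 3 (CENTIBROOM [4]). *A **centibroom** for $\langle i_0,\mathsf I^1,\dots,\mathsf I^k\rangle$ in $(r,t..t')$ is a chain*

$$\langle i_0,t\rangle=\theta_0\leadsto_r\theta_1\leadsto_r\cdots\leadsto_r\theta_k$$

*in which $\theta_h\dashrightarrow\langle i,t'\rangle$ for every $1\le h\le k$ and every $i\in\mathsf I^h$.*

The nodes need not be distinct, and the groups may overlap. A *broom* is a centibroom with $k=1$. A *centipede* for $\langle i_0,\dots,i_k\rangle$ is a centibroom for the singleton groups $\{i_1\},\dots,\{i_k\}$ whose last node is $\langle i_k,t'\rangle$.

## 3. SLOWING DOWN A RUN

Fix a run $r\in\mathcal R$ and a time $t'$. From now on $\leadsto$ stands for $\leadsto_r$, even when other runs are being discussed. Let $V$ be the finite set of nodes whose time is at most $t'$. Call $U\subseteq V$ *closed* if $\theta\in U$ and $\theta\leadsto\psi\in V$ imply $\psi\in U$.

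Changing the run may cause agents to send messages that they did not send in $r$, so we assign arrival nodes to all messages in advance. A *potential message* $\mu$ consists of a channel $(i,j)$, a sending time $s$, and a content. Its source is $\mathrm{src}(\mu)=\langle i,s\rangle$ and its deadline is $\mathrm{due}(\mu)=\langle j,s+b_{ij}\rangle$. If $\mu$ is sent in $r$, let $\mathrm{arr}(\mu)$ be the node at which it arrives in $r$. Otherwise let $\mathrm{arr}(\mu)=\mathrm{due}(\mu)$. In both cases, the definitions and Fact 1 give

$$\mathrm{src}(\mu)\dashrightarrow\mathrm{due}(\mu)\qquad\text{and}\qquad\mathrm{src}(\mu)\leadsto\mathrm{arr}(\mu).\tag{1}$$

DEFINITION 4 (SLOWED RUN). *For $U\subseteq V$, let $r[U]$ be the run of $P$ with the initial data of $r$ in which the environment follows this schedule:*

- *Nodes in $U$ receive no external inputs. All other nodes receive the inputs they receive in $r$.*
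- *A potential message $\mu$ is assigned to $\mathrm{due}(\mu)$ if $\mathrm{arr}(\mu)\in U$, and to $\mathrm{arr}(\mu)$ otherwise. If $\mu$ is sent, it is delivered at its assigned node.*

Every delivery respects the bounds, so $r[U]\in\mathcal R$. Since $P$ is deterministic, $r[\emptyset]=r$.

LEMMA 1. *Let $U$ be closed, let $\theta\in U$, and let $\psi\in V$. If the local states at $\psi$ in $r[U]$ and $r[U\setminus\{\theta\}]$ differ, then $\theta\dashrightarrow\psi$.*

PROOF. Call a node $\psi\in V$ *shielded* if $\theta\dashrightarrow\psi$ fails. We make two observations about a shielded node $\psi$.

(a) *The two schedules assign the same inputs and the same potential messages to $\psi$.* The schedules differ only on the inputs at $\theta$ and on the messages $\mu$ with $\mathrm{arr}(\mu)=\theta$. In either schedule, these can be assigned only to $\theta$ or to a later node of the same agent, and no such node is shielded.

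(b) *Every potential message $\mu$ assigned to $\psi$ has a shielded source.* Both $\mathrm{src}(\mu)$ and $\mathrm{arr}(\mu)$ lie in $V$, as they are no later than $\psi$. Suppose that $\theta\dashrightarrow\mathrm{src}(\mu)$. By Fact 1 and (1), $\theta\leadsto\mathrm{arr}(\mu)$, so $\mathrm{arr}(\mu)\in U$ because $U$ is closed. The schedule of $r[U]$ therefore assigns $\mu$ to its deadline. This gives $\theta\dashrightarrow\mathrm{src}(\mu)\dashrightarrow\mathrm{due}(\mu)=\psi$, a contradiction.

We now show by induction on time that the two runs have the same state at every shielded node $\psi$. The preceding node of the same agent is shielded by transitivity, so the preceding states agree. (At time 0, the initial data agree.) By (b) and the inductive hypothesis, each potential message assigned to $\psi$ is sent in both runs or in neither. By (a), the same messages and inputs therefore arrive at $\psi$ in both runs. Hence the states at $\psi$ agree. □

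## 4. NESTED COMMON KNOWLEDGE & CENTIBROOMS

THEOREM 1 (NESTED COMMON KNOWLEDGE GAIN [4]). *Let $P$ be a deterministic protocol, let $r\in\mathcal R=\mathcal R(P,\gamma^{\mathsf{max}})$, and let $\mathsf I^1,\dots,\mathsf I^k\subseteq\mathbb P$ be nonempty. Suppose that the external input $e_s$ arrives at $\langle i_0,t\rangle$ in $r$, and that*

$$(\mathcal R,r,t')\vDash C_{\mathsf I^k}C_{\mathsf I^{k-1}}\cdots C_{\mathsf I^1}\mathsf{occ}(e_s).$$

*Then there is a centibroom for $\langle i_0,\mathsf I^1,\dots,\mathsf I^k\rangle$ in $(r,t..t')$.*

PROOF. Put $\varphi_0=\mathsf{occ}(e_s)$ and $\varphi_h=C_{\mathsf I^h}\varphi_{h-1}$, and evaluate all formulas at time $t'$. By Fact 2, for $1\le h\le k$:

- **(P1)** $\varphi_h$ implies $\varphi_{h-1}$.
- **(P2)** If $\varphi_h$ holds in one run and fails in another, then every agent in $\mathsf I^h$ has different states at time $t'$ in the two runs.

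By (P1), all of $\varphi_0,\dots,\varphi_k$ hold in $r$. In particular $t\le t'$, so $\theta_0=\langle i_0,t\rangle$ lies in $V$.

*Choosing the sets.* We choose closed sets $U_0\supseteq U_1\supseteq\cdots\supseteq U_k$ such that $\varphi_h$ fails in $r[U_h]$. Start with

$$U_0=\{\psi\in V:\theta_0\leadsto\psi\}.$$

This set is closed, and $\varphi_0$ fails in $r[U_0]$ because $e_s$ has been cancelled. For $h\ge1$, let $U_h$ be a *smallest* closed subset of $U_{h-1}$ such that $\varphi_h$ fails in $r[U_h]$. Such subsets exist, since $U_{h-1}$ is one by (P1). Each $U_h$ is nonempty, because $\varphi_h$ holds in $r[\emptyset]=r$.

*Their minimal nodes.* Let $h\ge1$, and let $\theta$ be any $\leadsto$-minimal node of $U_h$. Then $U_h\setminus\{\theta\}$ is a smaller closed set. So $\varphi_h$ holds in $r[U_h\setminus\{\theta\}]$, whereas it fails in $r[U_h]$. By (P2) and Lemma 1,

$$\theta\dashrightarrow\langle i,t'\rangle\qquad\text{for every }i\in\mathsf I^h.\tag{2}$$

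*The chain.* Let $\theta_k$ be a minimal node of $U_k$. For $h=k-1,\dots,1$, the node $\theta_{h+1}$ belongs to the finite set $U_h$, so $U_h$ has a minimal node $\theta_h$ with $\theta_h\leadsto\theta_{h+1}$. Finally, $\theta_0\leadsto\theta_1$ because $\theta_1\in U_0$. By (2), the chain $\theta_0\leadsto\theta_1\leadsto\cdots\leadsto\theta_k$ is a centibroom. □

The proof does not use the knowledge gain theorems of [2], so we can deduce them from it.

COROLLARY 1 (BROOMS AND CENTIPEDES [2]). *Let $P$ be deterministic, and let the external input $e_s$ arrive at $\langle i_0,t\rangle$ in $r\in\mathcal R=\mathcal R(P,\gamma^{\mathsf{max}})$.*

*(a) If $G\neq\emptyset$ and $(\mathcal R,r,t')\vDash C_G\mathsf{occ}(e_s)$, then there is a broom for $\langle i_0,G\rangle$ in $(r,t..t')$.*

*(b) If $k\ge1$ and $(\mathcal R,r,t')\vDash K_{i_k}\cdots K_{i_1}\mathsf{occ}(e_s)$, then there is a centipede for $\langle i_0,\dots,i_k\rangle$ in $(r,t..t')$.*

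PROOF. Part (a) is Theorem 1 for one group. For (b), the operators $K_i$ and $C_{\{i\}}$ are equivalent, so Theorem 1 gives a centibroom for $\{i_1\},\dots,\{i_k\}$. By Fact 1 we have $\theta_k\leadsto\langle i_k,t'\rangle$, so its last node can be replaced by $\langle i_k,t'\rangle$. □

The argument also applies directly to the coordination problem that motivates the theorem in [4]. A *response* is an action of a designated agent. Let $A^1,\dots,A^k$ be disjoint nonempty sets of responses, and let $\mathsf I^g$ be the set of agents responding in $A^g$. A protocol solves the *ordered joint response* problem $\mathsf{OJR}\langle e_s,A^1,\dots,A^k\rangle$ if, for each $h$, every run in which some response of $A^h$ is performed satisfies the following:

- the input $e_s$ occurs, at some time $t_0$;
- for each $1\le g\le h$, all responses of $A^g$ are performed at a common time $t_g$; and
- $t_0\le t_1\le\cdots\le t_h$.

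As in [4], for this problem an agent's state is assumed to record the responses it has performed.

COROLLARY 2 (CENTIBROOM THEOREM [4]). *Let $P$ be a deterministic protocol solving $\mathsf{OJR}\langle e_s,A^1,\dots,A^k\rangle$ in $\gamma^{\mathsf{max}}$, with agents recording their responses. Suppose that in a run $r$ the input $e_s$ arrives at $\langle i_0,t\rangle$ and $A^h$ is performed at time $t'$. Then there is a centibroom for $\langle i_0,\mathsf I^1,\dots,\mathsf I^h\rangle$ in $(r,t..t')$.*

PROOF. Keep $\varphi_0=\mathsf{occ}(e_s)$, and for $1\le g\le h$ let $\varphi_g$ now state that $A^g$ is performed at or before time $t'$. Then $\varphi_h$ holds in $r$, and the specification gives (P1). It also shows that, for each $i\in\mathsf I^g$, the statement $\varphi_g$ holds exactly when $i$ performs its own responses in $A^g$ by time $t'$. This is decided by $i$'s state at $t'$, which records its earlier responses and determines its current ones. Hence (P2) holds. The proof of Theorem 1 uses nothing else about these statements, so it yields the required centibroom. □

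## 5. CONCLUSIONS

The proof separates the two ingredients of the centibroom. The network contributes Lemma 1: when the future of a node is slowed down, the node can affect only those nodes to which it has a bound guarantee. Knowledge contributes (P1) and (P2). The first makes the closed sets nested, which yields the causal chain. The second forces every member of a group to be affected, which yields that group's broom. Any sequence of run properties that starts from the occurrence of an input and satisfies these two conditions therefore requires a centibroom, whether it is phrased in terms of knowledge or of actions.
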